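# Proper Estimation of Cumulant Tensors: A Computational Transition at $n=p^{d-1}$ and the Necessity of Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call an estimator of an order-$d$ cumulant tensor *proper* if its value is the cumulant tensor of a sub-Gaussian distribution. Properness has no statistical cost, but we show that it has a polynomial computational cost. Tang, Han and Zhang found that, for $p^{d/2}\ll n\ll p^{d-1}$, the sample cumulant has spectral-norm error far below the efficient detection scale $\sqrt{p^{d/2}/n}$. Under their low-degree conjecture, we prove for every $d\ge3$ that no proper polynomial-time estimator beats this scale by more than logarithmic factors in that range. For $d=3,4$, a semidefinite program attains the bound. At $n\approx p^{d-1}$ the sample cumulant becomes proper, and the best efficient proper error falls by a factor of at least $p^{(d-2)/4-o(1)}$ within a polylogarithmic window. The obstruction is memorization. Below the transition, an efficiently fitted and correctly scaled distribution whose $d$-th moments beat the detection scale must, on Gaussian data, generate near-copies of its training points up to sign.

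## 1 Introduction

Higher-order cumulants are often estimated in order to fit a distribution, for example in the method of moments or in the generation of synthetic data. In such uses the estimate should belong to the model. This paper studies the cost of that requirement.

Let $X_1,\dots,X_n$ be i.i.d. sub-Gaussian vectors in $\mathbb R^p$ with $d$-th cumulant tensor $\mathcal K_d$, where $d\ge 3$ is fixed. Tang, Han and Zhang [1] identified three scales for inference in tensor spectral norm when $p^{d/2}\ll n\ll p^{d-1}$.

1. The minimax estimation error is $\sqrt{p/n}$.
2. The sample cumulant, which is efficiently computable, has error $p^{d/2}/n$.
3. Under a low-degree conjecture, efficient detection needs a signal of size about $\delta_n:=\sqrt{p^{d/2}/n}$.

They call the separation between the last two scales a reverse detection–estimation gap.

For $d=2$, a bounded positive semidefinite estimate is always the covariance of a Gaussian law. There is no such guarantee for $d\ge3$, and the empirical distribution is far from sub-Gaussian. We therefore ask: *how accurate can an efficient estimator be if it must return the cumulant of a sub-Gaussian distribution?*

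**Overview of contributions.**

**(i) Statistical limits.** Proper estimators attain the minimax rate. The sample cumulant is the cumulant of an $L$-sub-Gaussian law when $nL^{2d}$ exceeds $p^{d-1}$ by a logarithmic factor. On Gaussian data it is not when $nL^{2d}\le c_dp^{d-1}$ (Theorem 2).

**(ii) No reverse gap for proper estimators.** Below this threshold, the conjecture of [1] forces every efficient proper estimator to have risk at least $\delta_n/\operatorname{polylog}(p)$ (Theorem 4). The proof is a black-box reduction from detection. It never evaluates a spectral norm or tests properness.

**(iii) A matching algorithm.** Risk $O(\delta_n\log p)$ is attainable in polynomial time with $L=O(\sqrt{\log p})$. This holds on the whole sub-Gaussian class for $d=3,4$. For every $d$, it holds on a subclass that contains the hard instances (Theorem 5).

**(iv) Memorization.** An efficient, correctly scaled fit that beats the detection scale concentrates near the training points, up to sign (Theorem 6). With unlimited time, a more accurate fit generates points almost orthogonal to all of them.

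The resulting phase diagram, with logarithms suppressed, is as follows. The lower-left entry is subject to the qualifications in (ii) and (iii).

| | $p^{d/2}\ll n\ll p^{d-1}$ | $n\gg p^{d-1}$ |
|---|---|---|
| Proper, unlimited time | $\sqrt{p/n}$ | $\sqrt{p/n}$ |
| Sample cumulant | $p^{d/2}/n$, improper | $\sqrt{p/n}$, proper |
| Proper, polynomial time | $\sqrt{p^{d/2}/n}$ | $\sqrt{p/n}$ |

Section 2 fixes notation. Sections 3 and 4 give the statistical and computational results, Section 5 lists open problems, and Section 6 treats moment tensors and memorization. Proofs are in the supplement.

### 1.1 Related Work

**Estimation of moment and cumulant tensors.** The closest work is [1], together with its sequel [2] on norm approximation. Sharp bounds for sample moments appear in [3], and robust estimators in [4]. To our knowledge, the cost of properness has not been studied for this problem. Separations between proper and improper learning go back to Pitt and Valiant [5].

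**Synthetic data and memorization.** Dwork et al. [6] and Ullman and Vadhan [7] showed that efficient generators of accurate synthetic data must leak records when the data are built from digital signatures. In our result the data are standard Gaussian. Information-theoretic reasons for memorization are given in [8, 9], whereas ours is purely computational. Our use of a score identity to correlate an estimator with its sample comes from the fingerprinting method [8].

**From detection to estimation.** Ding et al. [10] and Li [11] derive estimation lower bounds from low-degree conjectures through tests with lopsided errors. We also construct such a test. We then amplify it by reverse hypercontractivity [12], so that hardness of strong detection suffices. The construction borrows the suppression of high degrees by noise [13] and the use of Markov's inequality in the polynomial method [14].

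**Sub-Gaussian structure.** Our algorithm uses the moment certificates of Diakonikolas et al. [15], the convex-order theorem of van Handel [16], and the coupling of Hua, Song and Tudose [17]. The lower bounds use none of these.

## 2 Preliminaries and Notation

**Notation.** Constants $c,C$ may depend on $d$, and limits are taken as $p\to\infty$. Throughout,
$$p^{d/2}(\log p)^{14d}\le n\le p^d,\qquad \delta_n=\sqrt{p^{d/2}/n},\qquad r_n=\delta_n(\log p)^{-7d}.\tag{1}$$
Algorithms use real arithmetic and may draw Gaussian random numbers. We write $|x|$ for the Euclidean norm, and $\|\mathcal T\|$ and $\|\mathcal T\|_F$ for the spectral and Frobenius norms. A *flattening* of $\mathcal T$ is the matrix obtained by splitting its modes into two nonempty groups. The largest operator norm of a flattening is denoted by $\|\mathcal T\|_\flat$.

Population moments and cumulants are $\mathcal M_k$ and $\mathcal K_k$. Their plug-in sample versions are $\widehat{\mathcal M}_k$ and $\widehat{\mathcal K}_k$. Let $Q=N(0,I_p)$ and $\mathbb Q=Q^{\otimes n}$.

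**Proper estimators.** Let $\mathcal F(L)$ be the class of laws with $\mathbb E\exp(\langle v,X\rangle^2/L^2)\le2$ for all unit $v$, and put
$$\Theta(L)=\{\mathcal K_d(P):P\in\mathcal F(L)\}.$$
This set is compact. The model of [1] is $\mathcal F=\mathcal F(2)$. An estimator is *$L$-proper* if it lies in $\Theta(L)$ with probability tending to one, uniformly over $\mathcal F$. Its *risk* over a class is the supremum of $\mathbb E_P\|\widehat{\mathcal K}-\mathcal K_d(P)\|$ over that class.

We also use two subclasses $\mathcal F_0\subset\mathcal F_\flat\subset\mathcal F$. The class $\mathcal F_\flat$ is defined by $\|\mathcal K_d\|_\flat\le1$. Laws in $\mathcal F_0$ have, in addition, the same moments as $Q$ at all orders below $d$. Hence $\mathcal K_d(P)=\mathcal M_d(P)-\mathcal M_d(Q)$ on $\mathcal F_0$.

By [1, Theorems 3 and 11], uniformly over $\mathcal F$,
$$\mathbb E\|\widehat{\mathcal K}_d-\mathcal K_d\|+\mathbb E\|\widehat{\mathcal M}_d-\mathcal M_d\|\le C\big(\delta_n^2+\sqrt{p/n}\big)\le C'r_n.\tag{2}$$
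Those theorems hold with probability $1-e^{-cp}$. The expectation bound follows because the errors have polynomially bounded second moments.

**The harmonic sample tensor.** Let $\Pi$ be the orthogonal projection onto traceless symmetric tensors of order $d$. Its rank $\nu$ satisfies $d!\,\nu=(1+o(1))p^d$. Define
$$\mathcal S=\sum_{i=1}^n\Pi X_i^{\otimes d},\qquad \omega(y)=\max_{i\le n}|\langle y,X_i\rangle| .$$
Since $\Pi\mathcal M_d(Q)=0$,
$$\langle\widehat{\mathcal M}_d-\mathcal M_d(Q),\mathcal S\rangle=\|\mathcal S\|_F^2/n.\tag{3}$$

## 3 Statistical Limits

Replacing an estimator by a nearest point of $\Theta(2)$ at most doubles its error. By [1, Theorems 1 and 6], the minimax risk of proper estimators is therefore of order $\sqrt{p/n}$. To decide whether a given estimator is proper, we need inner and outer bounds on $\Theta(L)$.

**Theorem 1 (Realization).** *Every symmetric tensor $\mathcal T$ of order $d$ belongs to $\Theta(L)$ for*
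$$L=C(\log p)^{(d-2)/(2d)}\|\mathcal T\|_\flat^{1/d}.$$

The outer bound says that $\mathcal S$ is large only in directions close to a sample point.

**Lemma 1 (Geometry of the sample tensor).** *Under $\mathbb Q$, the following hold with probability tending to one.*

(a) $\|\mathcal S\|_F^2=(1+o(1))np^d$.

(b) *For all $y\in\mathbb R^p$,*
$$|\langle\mathcal S,y^{\otimes d}\rangle|\le C\sqrt{np}\,|y|^d+(1+o(1))\,p\,|y|^2\omega(y)^{d-2}.$$

(c) *For all $L>0$ and $\mathcal K\in\Theta(L)$,*
$$|\langle\mathcal K,\mathcal S\rangle|\le Cp^d\sqrt{nL^{2d}/p^{d-1}}.$$

Fix $c_d>0$ so that the bound in (c) is at most $p^d/2$ whenever $nL^{2d}\le c_dp^{d-1}$.

**Theorem 2 (When the sample cumulant is proper).**

(a) *If $L\ge3$ and $nL^{2d}\ge p^{d-1}(\log p)^{d-1}$, then $\widehat{\mathcal K}_d$ is $L$-proper.*

(b) *If $nL^{2d}\le c_dp^{d-1}$, then $\mathbb Q(\widehat{\mathcal K}_d\in\Theta(L))\to0$.*

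## 4 Computational Limits

### 4.1 The Detection Problem

For a unit vector $u$ and $0<\lambda<1$, Section 4.2 of [1] constructs a law $P_u$ with the following properties (see also the proof of Lemma 1 there).

- Its density with respect to $Q$ is $w(\langle u,x\rangle)$, where $0\le w\le B_d$ and $B_d\ge1$ depends only on $d$.
- Its moments of order below $d$ are those of $Q$.
- $\mathcal K_d(P_u)=\kappa\lambda^{d/2}u^{\otimes d}$, where $\kappa\ne0$ depends only on $d$.

Take $\lambda=cp^{1/2}n^{-1/d}(\log p)^{-8}$ with $c$ small. Then [1, Lemma 1] bounds the low-degree likelihood ratio at the degree required by [1, Conjecture 1]. That conjecture therefore implies the following statement, which is our only unproved hypothesis.

**Assumption 1.** *No polynomial-time test distinguishes $\mathbb Q$ from the mixture of $P_u^{\otimes n}$ over uniform $u\in\{\pm p^{-1/2}\}^p$ with both error probabilities tending to zero.*

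### 4.2 Lower Bound for Proper Estimation

The next theorem shows that an efficient estimator which beats the detection scale must correlate with the sampling noise as strongly as the sample moment does in (3).

**Theorem 3 (Efficient estimators align with the sample).** *Suppose Assumption 1 holds. Let $\widehat{\mathcal K}$ be a polynomial-time estimator with risk $O(r_n)$ over $\mathcal F_0$. Then, along a subsequence of dimensions,*
$$p^{-d}\langle\widehat{\mathcal K},\mathcal S\rangle\to1\quad\text{in }\mathbb Q\text{-probability}.$$

The subsequence appears because Assumption 1 only excludes tests that succeed in all large dimensions. If hardness is assumed along every subsequence, the convergence holds along the full sequence.

Lemma 1(c) now gives the main lower bound immediately.

**Theorem 4 (No reverse gap for proper estimators).** *Suppose Assumption 1 holds and $nL^{2d}\le c_dp^{d-1}$. Then no $L$-proper polynomial-time estimator has risk $O\big(\delta_n(\log p)^{-7d}\big)$ over $\mathcal F_0$, and hence none has this risk over $\mathcal F_\flat$ or $\mathcal F$.*

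By Theorem 2(a) and (2), the condition on $nL^{2d}$ is sharp up to logarithms for every $d$. For $L=3$, efficient proper estimation has error at least $p^{-(d-2)/4-o(1)}$ when $n$ is a small multiple of $p^{d-1}$. It has error $O(p^{-(d-2)/2})$ when $n\ge p^{d-1}(\log p)^{d-1}$.

### 4.3 Computationally Efficient Proper Estimation

**Theorem 5 (Matching upper bound).** *There is a polynomial-time estimator that always takes values in $\Theta(C\sqrt{\log p})$ and has risk at most $C\delta_n\log p$*

(a) *over $\mathcal F$, if $d\in\{3,4\}$;*

(b) *over $\mathcal F_\flat$, for every $d\ge3$.*

The estimator projects $\widehat{\mathcal K}_d$, in a sum-of-squares norm, onto a tractable convex set of realizable tensors.

## 5 Open Problems

We have not matched Theorem 4 on the whole class $\mathcal F$ when $d\ge5$. For $d\ge6$, Gaussian covariance mixtures produce cubic expressions in bounded matrices, for which we know no adequate convex relaxation. The true proper rate there may be worse than $\delta_n$.

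Our efficient estimators also enlarge the sub-Gaussian constant, to $3$ in Theorem 2 and to $C\sqrt{\log p}$ in Theorem 5. We do not know the cost of requiring $L=2$ exactly.

## 6 Extensions to Moment Tensors

For moment tensors we can drop the tail restriction on the fitted law and describe that law directly. Let $\widehat P$ be any data-dependent distribution, and let $Y$ be a draw from it. Call $\widehat P$ *calibrated* if, on Gaussian data,
$$\mathbb E_{\widehat P}|Y|^k=(1+o_P(1))p^{k/2}\qquad\text{for }k=2\text{ and }k=d.$$
By taking traces and applying Jensen's inequality, this holds whenever the fitted moments of orders $2$ and $2\lceil d/2\rceil$ are consistent in spectral norm.

**Theorem 6 (Memorization).** *Suppose Assumption 1 holds and $n=o(p^{d-1})$. Let $\widehat P$ be calibrated, let $\mathcal M_d(\widehat P)$ be computable in polynomial time, and suppose*
$$\sup_{P\in\mathcal F_0}\mathbb E_P\|\mathcal M_d(\widehat P)-\mathcal M_d(P)\|=O(r_n).$$
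*Then on Gaussian data, along a subsequence of dimensions,*
$$p^{-1/2}\min_{i\le n,\ s=\pm1}|Y-sX_i|\to0\quad\text{in probability}.$$

The empirical distribution satisfies these hypotheses by (2). The theorem also covers efficient samplers with polynomially bounded $2d$-th moments, because Monte Carlo error in $\mathcal M_d(\widehat P)$ can be made smaller than any fixed power of $1/p$.

The running-time restriction is essential. Choose a law in $\mathcal F$ whose moments of orders up to $d+1$ are nearest to the estimators of [1, Theorem 13]. This law is calibrated and has error $O(\sqrt{p/n})$. A draw from it satisfies $\omega(Y)=O_P(\sqrt{p\log p})$, so it is almost orthogonal to every observation.

## 7 Discussion

The sample cumulant beats the detection scale because it retains a weak signal without locating it. To do so it also retains the sampling noise. Theorem 3 shows that every efficient estimator of comparable accuracy must do the same. That noise fits inside a sub-Gaussian model only once $n$ reaches about $p^{d-1}$. Before that point, a calibrated distribution can carry it only by placing its mass near the observations or their negatives.

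# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

We build a Gaussian mixture whose cumulant is proportional to $\mathcal T$ to first order, bound the higher-order terms in $\|\cdot\|_\flat$, and iterate. By scaling, assume $\|\mathcal T\|_\flat\le1$. Put $m=d-2$.

**Step 1: A random covariance.** Let $g_0,\dots,g_m$ be independent standard Gaussian vectors and set $W=\mathcal T(g_1,\dots,g_m,\cdot,\cdot)$.

After one mode of a tensor is contracted with a Gaussian vector, each flattening is a matrix Gaussian series. Its two variance parameters are squared flattening norms of the original tensor. Applying the tail bound for such series [18, Theorem 4.1.1] $m$ times gives, for any fixed $K$,
$$\mathbb P\big(\|W\|>C_K(\log p)^{m/2}\big)\le p^{-K}.\tag{4}$$
This uses only the flattenings that separate the last two modes.

Let $\eta^{-1}=C_K(\log p)^{m/2}$ and $E=\{\eta\|W\|\le1\}$. Define
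$$Y=g_1+\dots+g_m+(I+\eta W\mathbf 1_E)^{1/2}g_0 .$$
The law of $Y$ is in $\mathcal F(C)$.

**Step 2: Its cumulant.** Suppose $Y$ is conditionally Gaussian with mean $\xi$ and covariance $\Omega$. Expanding its cumulant generating function gives
$$\langle\mathcal K_d(Y),v^{\otimes d}\rangle=\sum_{j\le d/2}\frac{d!}{(d-2j)!\,j!\,2^j}\operatorname{cum}\big(\langle v,\xi\rangle^{[d-2j]},(v^\top\Omega v)^{[j]}\big),\tag{5}$$
where brackets indicate repeated arguments.

For unit $v$, the Gaussian chaos $v^\top Wv$ has bounded moments. By Cauchy–Schwarz, deleting $\mathbf 1_E$ changes (5) by $O(p^{-K/2})$. The corresponding symmetric tensor changes by $O(p^{(d-K)/2})$ in Frobenius norm. Take $K=d+2$.

After this deletion, the term $j=0$ vanishes, and the term $j=1$ equals $\frac{d!}2\eta\langle\mathcal T,v^{\otimes d}\rangle$. By the diagram formula for Gaussian cumulants, each term with $j\ge2$ is $\eta^j$ times a bounded linear combination of connected tensor networks. Each network consists of $j$ copies of $\mathcal T$, has no loops, and has at least two free legs at every vertex.

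**Step 3: Each network has $\|\cdot\|_\flat\le1$.** We order the vertices in the spirit of [19]. Split the free legs into two nonempty sets, called inputs and outputs.

1. First list the vertices whose free legs are all inputs, in decreasing distance from the set of other vertices.
2. Next list the vertices that have free legs of both kinds.
3. Finally list the vertices whose free legs are all outputs, in increasing distance from the set of other vertices.

Orient the edges forward in this order. By connectivity, every vertex has both an incoming and an outgoing leg. The flattening of the network is thus a product of flattenings of $\mathcal T$ tensored with identities, and its norm is at most one.

**Step 4: Iteration.** Let $Y'=(d!\eta/2)^{-1/d}Y$. Steps 2 and 3 give
$$\|\mathcal K_d(Y')-\mathcal T\|_\flat\le C\eta\le2^{-d}$$
for large $p$. Apply the construction to $2^d$ times the residual, and repeat. This yields independent vectors $Y'_0,Y'_1,\dots$ with laws in $\mathcal F(C\eta^{-1/d})$. By additivity of cumulants, $\sum_k2^{-k}Y'_k$ has $d$-th cumulant $\mathcal T$. Its law is in $\mathcal F(2C\eta^{-1/d})$. ∎

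### A.2 Proof of Lemma 1

We work on the event that $|X_i|^2=(1+o(1))p$ for all $i$, whose probability tends to one.

**(a)** The tensor $\Pi X^{\otimes d}$ is the projection of the $d$-th Hermite tensor of $X$. It therefore has mean zero and covariance $d!\,\Pi$. Its squared norm is a constant multiple of $|X|^{2d}$, with mean $d!\,\nu$. Thus the diagonal terms of $\|\mathcal S\|_F^2$ sum to $(1+o(1))np^d$. The off-diagonal sum has mean zero and variance at most $2n^2d!^2\nu$, so it is negligible.

**(b)** Let $|v|=1$. The formula for harmonic projection gives
$$\langle\Pi x^{\otimes d},v^{\otimes d}\rangle=q(\langle v,x\rangle,|x|^2/p),\qquad q(s,z)=s^d+\sum_{1\le j\le d/2}b_js^{d-2j}z^j,$$
with $|b_j|\le C$. Let $\tau=K\sqrt{\log p}$ for a large constant $K$. Define $\phi_v(x)$ by clipping the first argument of $q$ to $[-\tau,\tau]$ and the second to $[0,2]$. The unclipped function has mean zero, so Cauchy–Schwarz gives $|\mathbb E\phi_v|\le1/n$.

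For unit $v,v'$ we have $|\phi_v-\phi_{v'}|\le\Xi\,|\langle v-v',X\rangle|$, where $\Xi\le C\tau^{d-1}$ and $\mathbb E\Xi^4\le C$. Hence, for $k\ge2$,
$$\mathbb E|\phi_v-\phi_{v'}|^k\le k!\,C^k\tau^{(d-1)(k-2)}|v-v'|^k.$$
Bernstein's inequality bounds the centered sum of these increments by $C|v-v'|(\sqrt{nx}+\tau^{d-1}x)$ with probability $1-2e^{-x}$. Chain over $2^{-l}$-nets of the sphere, taking $x=Clp$ at level $l$. With probability $1-Ce^{-p}$,
$$\sup_{|v|=1}\Big|\sum_i\phi_v(X_i)\Big|\le C(\sqrt{np}+\tau^dp)\le C'\sqrt{np}.\tag{6}$$

It remains to restore the clipped terms. Write $s_i=\langle v,X_i\rangle$. By the Gaussian singular-value bound and a union bound over subsets, with probability tending to one,
$$\Big(\sum_{i\in J}s_i^2\Big)^{1/2}\le\sqrt p+K_0\sqrt{|J|\log p}\qquad\text{for all }v\text{ and }J\subset[n].$$
Take $K\ge2K_0$. For $J=\{i:|s_i|>\tau\}$, the last term is at most half the left side. Thus $\sum_Js_i^2\le4p$. The set $J'=\{i:|s_i|>p^{1/4}\}$ then has at most $4\sqrt p$ elements, so $\sum_{J'}s_i^2\le(1+o(1))p$.

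The clipping error is zero outside $J$, at most $C|s_i|^d$ on $J$, and at most $(1+o(1))|s_i|^d$ on $J'$. Its sum is therefore at most
$$Cp^{(d+2)/4}+(1+o(1))\,p\,\omega(v)^{d-2}.$$
Since $p^{(d+2)/4}\le\sqrt{np}$, adding (6) proves (b).

**(c)** Let $\mathcal K=\mathcal K_d(Y)$, where the law of $Y$ is in $\mathcal F(L)$. The moment–cumulant formula and polarization express $\mathcal K$ as a linear combination of tensors $\mathbb EZ^{\otimes d}$, with total absolute coefficient at most $C$. Here each $Z$ is a signed sum of $d$ copies of $Y$, so its law is in $\mathcal F(dL)$.

With the sample held fixed, the $L^d$ norms of $|Z|$ and $\omega(Z)$ are at most $CL\sqrt p$ and $CL\sqrt{p\log p}$. Part (b) and Hölder's inequality give
$$|\langle\mathcal K,\mathcal S\rangle|\le CL^dp^{d/2}\big(\sqrt{np}+p(\log p)^{d/2}\big)\le C'L^dp^{d/2}\sqrt{np}.$$
This is the bound in (c). ∎

### A.3 Proof of Theorem 2

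We first reduce to the moment error and then bound its flattenings. All bounds are uniform over $\mathcal F$.

We have $\|\mathcal M_k\|_F\le p^{(k-1)/2}\|\mathcal M_k\|\le Cp^{(k-1)/2}$ and $\mathbb E\|\widehat{\mathcal M}_k-\mathcal M_k\|_F^2\le Cp^k/n$. Telescoping each product of two or more moments in the moment–cumulant formula gives
$$\|(\widehat{\mathcal K}_d-\mathcal K_d)-(\widehat{\mathcal M}_d-\mathcal M_d)\|_F=O_P\big(\sqrt{p^{d-1}/n}\big).\tag{7}$$
Under $\mathbb Q$, equations (3) and (7) and Lemma 1(a) show that $\langle\widehat{\mathcal K}_d,\mathcal S\rangle=(1+o_P(1))p^d$. Part (b) now follows from Lemma 1(c).

For part (a), fix $1\le k\le d/2$, so that $k\le d-2$. By symmetrization, the corresponding flattening of $\widehat{\mathcal M}_d-\mathcal M_d$ has expected norm at most $2\mathbb E\|B\|/n$, where
$$B=\sum_i\varepsilon_iX_i^{\otimes k}\big(X_i^{\otimes(d-k)}\big)^\top$$
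and the $\varepsilon_i$ are independent signs.

The terms $i=j$ of $BB^\top$ have total norm at most $\max_i|X_i|^{2d-2}\,\|\sum_iX_iX_i^\top\|$, whose mean is $O(np^{d-1})$. The sum of the remaining terms has mean squared Frobenius norm at most
$$2n^2\,\mathbb E\big[\langle X_1,X_2\rangle^{2(d-k)}|X_1|^{2k}|X_2|^{2k}\big]\le Cn^2p^{d+k}\le Cn^2p^{2d-2}.$$
Together with (7), this gives $\|\widehat{\mathcal K}_d-\mathcal K_d\|_\flat=O_P(\sqrt{p^{d-1}/n})$.

By Theorem 1, the error $\widehat{\mathcal K}_d-\mathcal K_d$ is the cumulant of a law with sub-Gaussian constant $o_P(L)$. The convolution of this law with $P$ has cumulant $\widehat{\mathcal K}_d$ and constant at most $2+o_P(L)$. Since $L\ge3$, this is at most $L$ with probability tending to one. ∎

### A.4 Proof of Theorem 3

The proof has four ingredients.

1. A score identity expresses alignment with $\mathcal S$ as a Taylor coefficient of the estimator's response to a planted signal.
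2. Markov's inequality shows that a misaligned accurate estimator has a response that is not a low-degree polynomial.
3. Noise operators isolate the high-degree part and give a lopsided test.
4. Reverse hypercontractivity amplifies this test without additional samples.

**Step 1: An estimator of zero.** Put
$$\Delta=\widehat{\mathcal K}-\widehat{\mathcal M}_d+\mathcal M_d(Q),\qquad \mathcal A=\Delta\cdot\operatorname{sign}\langle\Delta,\mathcal S\rangle\cdot\mathbf 1\{\|\Delta\|_F\le p^d\}.$$
By (2), $\mathbb E_P\|\mathcal A\|\le\mathbb E_P\|\Delta\|=O(r_n)$ uniformly over $\mathcal F_0$. In particular, the indicator equals one with $\mathbb Q$-probability tending to one.

Suppose that $\mathbb E_{\mathbb Q}\langle\mathcal A,\mathcal S\rangle<p^d/\log p$ along a subsequence. Then $\langle\Delta,\mathcal S\rangle=o_P(p^d)$ along it, and the theorem follows from (3) and Lemma 1(a). It therefore suffices to build one polynomial-time test whose errors are $O(1/p)$ in every large dimension where
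$$\mathbb E_{\mathbb Q}\langle\mathcal A,\mathcal S\rangle\ge p^d/\log p.\tag{8}$$

Modify $\mathcal A$ by applying a Haar orthogonal matrix to the input and its inverse to the output. This preserves the bounds on $\mathcal A$ and (8). Let $f(x)$ be the mean of $\mathcal A$ over its internal randomness on input $x$. Then $f$ is orthogonally equivariant and $\|f\|_F\le p^d$.

**Step 2: The response function.** Set $\theta=1/(8B_d)$ and
$$\mu_u=\theta P_u+(1-\theta)Q .$$
Its density with respect to $Q$ is $1+\psi(\langle u,x\rangle)$ with $|\psi|\le1/8$. Its $d$-th cumulant is $\rho u^{\otimes d}$, where $|\rho|\asymp\delta_n(\log p)^{-4d}$.

Let $U_t\varphi(x)=\mathbb E\varphi(tx+\sqrt{1-t^2}\,G)$ be the Ornstein–Uhlenbeck operator, which multiplies Hermite degree $k$ by $t^k$. For $0\le t\le1$, the law with density $1+(U_t\psi)(\langle u,x\rangle)$ belongs to $\mathcal F_0$. Indeed, its lower moments are Gaussian, its cumulant is $t^d\rho u^{\otimes d}$, and the required exponential moments are at most $\frac98\sqrt2<2$.

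Choose a unit vector $u'\perp u$ and put $\mathcal Z=\operatorname{Re}(u+\mathrm iu')^{\otimes d}$. This tensor is traceless. It satisfies $\langle\mathcal Z,u^{\otimes d}\rangle=1$ and $|\langle\mathcal T,\mathcal Z\rangle|\le2^d\|\mathcal T\|$ for all $\mathcal T$. Define
$$\gamma(t)=\mathbb E_{\mu_u^{\otimes n}}\langle U_tf,\mathcal Z\rangle .$$
By equivariance, $\gamma$ does not depend on $(u,u')$. By Step 1,
$$\sup_{0\le t\le1}|\gamma(t)|=O(r_n).\tag{9}$$

Let $\ell_k$ be the degree-$k$ Hermite component of $d\mu_u^{\otimes n}/d\mathbb Q$. Then
$$\gamma(t)=\sum_k\gamma_kt^k,\qquad \gamma_k=\mathbb E_{\mathbb Q}[\langle f,\mathcal Z\rangle\ell_k].$$
We have $\sum_kt^{2k}\|\ell_k\|_2^2=(1+\|U_t\psi\|_2^2)^n\le e$ at $t=1/n$. Hence
$$|\gamma_k|\le Cp^dn^k.\tag{10}$$

Since $\psi$ has no Hermite component of degree below $d$,
$$\ell_d=\frac{\rho}{d!}\langle\mathcal H,u^{\otimes d}\rangle,$$
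where $\mathcal H$ is the sum of the $d$-th Hermite tensors of the observations. Note that $\Pi\mathcal H=\mathcal S$.

Now average over a uniform orthonormal pair $(u,u')$. On symmetric tensors, the map $\mathcal T\mapsto\mathbb E[\mathcal Z\langle u^{\otimes d},\mathcal T\rangle]$ commutes with the orthogonal group, has traceless range, and has trace one. The spaces of spherical harmonics are absolutely irreducible and pairwise inequivalent. By Schur's lemma, this map is $\Pi/\nu$. Therefore (8) gives
$$|\gamma_d|=\frac{|\rho|}{d!\,\nu}\,\mathbb E_{\mathbb Q}\langle\mathcal A,\mathcal S\rangle\ge\frac{|\rho|}{2\log p}.\tag{11}$$

**Step 3: Removing low degrees.** Set
$$h=p^{-2d^2},\qquad b=2d^3+d+1,\qquad D=\lceil(2b+2d+2)\log_2p\rceil.$$
Let $\mathcal I$ denote Lagrange interpolation at the $D+1$ Chebyshev nodes of $[0,1/2]$. Its Lebesgue constant is at most $D$. Define
$$\Lambda\varphi=\frac1{d!\,h^d}\sum_{j=0}^d(-1)^{d-j}\binom dj(\varphi-\mathcal I\varphi)(jh).$$
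This functional annihilates polynomials of degree at most $D$. It has the explicit form $\sum_ja_j\varphi(t_j)$, with $O(D)$ nodes $t_j\in[0,1/2]$ and $\sum_j|a_j|\le p^{b-d}$ for large $p$.

By the mean value theorem for finite differences,
$$\Lambda\gamma=(\gamma-\mathcal I\gamma)^{(d)}(s)/d!\qquad\text{for some }s\in[0,dh].$$
By (10),
$$\gamma^{(d)}(s)/d!=\gamma_d+O(p^dn^{d+1}h)=\gamma_d+O(p^{-d}).$$
Markov's inequality on $[0,1/2]$ states that $\|q'\|_\infty\le4D^2\|q\|_\infty$ for polynomials of degree at most $D$. With (9), it gives
$$|(\mathcal I\gamma)^{(d)}(s)|=O(D^{2d+1}r_n)=O\big(|\rho|(\log p)^{1-d}\big)=o(|\rho|/\log p).$$
Comparing with (11), for large $p$,
$$|\Lambda\gamma|\ge\frac{|\rho|}{3\log p}\ge2^{d+2}p^{-d}.\tag{12}$$

**Step 4: A lopsided test.** Let $F=\sum_ja_jU_{t_j}f$, so that $\|F\|_F\le p^b$ everywhere. Since $\Lambda\gamma=\mathbb E_{\mu_u^{\otimes n}}\langle F,\mathcal Z\rangle$, inequality (12) gives $\mathbb E_{\mu_u^{\otimes n}}\|F\|_F\ge4p^{-d}$. Hence, for every $u$,
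$$\mu_u^{\otimes n}\big(\|F\|_F\ge3p^{-d}\big)\ge p^{-b-d}.$$
The map $f\mapsto F$ multiplies Hermite degree $k$ by $\Lambda(t^k)$. This is zero for $k\le D$ and at most $2^{-D}p^{b-d}$ in absolute value otherwise. Therefore
$$\mathbb Q\big(\|F\|_F\ge p^{-d}\big)\le4^{-D}p^{2b+2d}\le p^{-2b-2d-4}.$$

By Hoeffding's inequality, polynomially many calls to $\mathcal A$ on noisy copies of $x$ estimate $\|F(x)\|_F$ within $p^{-d}$, with failure probability at most $2^{-p}$. The *basic test* rejects the null when this estimate is at least $2p^{-d}$. Let $\chi(x)$ be its rejection probability, and put $\alpha=p^{-b-d}/2$. For large $p$,
$$\mathbb E_{\mu_u^{\otimes n}}\chi\ge\alpha,\qquad\mathbb E_{\mathbb Q}\chi\le\alpha^2p^{-3}.\tag{13}$$

**Step 5: Amplification.** Let $\mathsf T$ be the Markov kernel that keeps an observation with probability $\theta$ and otherwise replaces it by a fresh draw from $Q$. It sends $Q$ to $Q$ and $P_u$ to $\mu_u$.

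The final test applies $\mathsf T^{\otimes n}$ to the same data $J=\lceil p^2/\alpha^2\rceil$ times independently. It runs the basic test on each result and rejects if any run does. By (13), its type I error is at most $2/p$.

For the type II error we use reverse hypercontractivity [12] with exponents $1/2$ and $-1$. It states that for a probability measure $\mu$, the operator $\mathsf R\varphi=\frac14\varphi+\frac34\mathbb E_\mu\varphi$, and any $\chi\ge0$,
$$\mathbb E_{\mu^{\otimes n}}\big[(\mathsf R^{\otimes n}\chi)^{-1}\big]\le\big(\mathbb E_{\mu^{\otimes n}}\sqrt\chi\big)^{-2}.$$
Take $\mu=\mu_u$. Since $(1-\theta)Q\ge\frac78Q\ge\frac34\mu_u$, we can write
$$\mathsf T(x,\cdot)=\tfrac14\mathsf T'(x,\cdot)+\tfrac34\mu_u$$
for a Markov kernel $\mathsf T'$. This kernel also sends $P_u$ to $\mu_u$, and $\mathsf T=\mathsf T'\mathsf R$ as operators on functions. Jensen's inequality, the bound $\sqrt\chi\ge\chi$, and (13) give
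$$\mathbb E_{P_u^{\otimes n}}\big[(\mathsf T^{\otimes n}\chi)^{-1}\big]\le\mathbb E_{\mu_u^{\otimes n}}\big[(\mathsf R^{\otimes n}\chi)^{-1}\big]\le\alpha^{-2}.$$
Since $(1-x)^J\le1/(Jx)$ on $(0,1]$, the type II error is at most $p^{-2}$ for every $u$. If (8) held for all large $p$, this test would contradict Assumption 1. ∎

### A.5 Proof of Theorem 5

We construct a tractable set of realizable tensors containing the target, and a tractable norm in which the sampling error is small.

**Step 1: The feasible set.** For part (b), take $\mathcal R$ to be the set of symmetric tensors with $\|\cdot\|_\flat\le1$. Theorem 1 gives $\mathcal R\subset\Theta(C\sqrt{\log p})$.

For part (a), put $m=d-2\in\{1,2\}$. Consider tensors
$$\mathcal T=\sum_{\beta\in[p]^m}e_\beta\otimes T_\beta,\qquad \mathcal V=\sum_lB_l\otimes B_l,$$
where $T_\beta$ and $B_l$ are symmetric matrices, subject to
$$\sum_\beta T_\beta\otimes T_\beta\preceq2\mathcal V,\qquad\sum_lB_l^2\preceq I,\qquad\|\mathcal T\|_{13|24}\le2\ \text{ if }d=4.\tag{14}$$
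The first inequality compares quadratic forms on symmetric matrices. The last bounds the flattening that groups modes $1,3$ against $2,4$. All three are semidefinite constraints in $(\mathcal T,\mathcal V)$. Let $\mathcal R$ be the compact convex set of tensors
$$c_0^{-d}\operatorname{Sym}\Big[\tbinom d2\mathcal T+3\cdot\mathbf 1_{\{d=4\}}\mathcal V\Big],\tag{15}$$
where $\operatorname{Sym}$ denotes symmetrization and $c_0$ is a small universal constant.

*The set contains every target.* Let $X$ be a centered version of a law in $\mathcal F$. By [16, Theorem 1.1], we may choose $c_0$ so that $2c_0X$ is dominated in convex order by a standard Gaussian vector. Since $\mathcal R$ is closed, approximation by conditional expectations lets us assume that $X$ has finite support.

By [17, Proposition 3.3], there is then a coupling with $G\sim Q$ such that $\mathbb E[G\mid X]=c_0X$ and the conditional law of $G$ is $1$-uniformly log-concave. As in [17, Section 2.4], Caffarelli's contraction theorem and Itô's formula give
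$$G=c_0X+\int_0^1\Gamma_t\,d\mathsf B_t,\qquad\|\Gamma_t\|\le1,$$
where $\mathsf B$ is a Brownian motion independent of $X$. Put $\Sigma=I-\int_0^1\Gamma_t\Gamma_t^\top dt$, so that $0\preceq\Sigma\preceq I$. The exponential martingale yields
$$\mathbb Ee^{\langle v,c_0X\rangle}=\mathbb Ee^{\langle v,G\rangle-|v|^2/2+v^\top\Sigma v/2}.$$

Expanding to order four shows that $\mathcal K_d(X)$ has the form (15), with $\mathcal V=\operatorname{Cov}(\Sigma)$ and
$$\mathcal T=\mathbb E[G\otimes\Sigma]\quad(d=3),\qquad\mathcal T=\mathbb E[(GG^\top-I)\otimes\Sigma]\quad(d=4).$$
The first constraint in (14) is Bessel's inequality. The second is $\mathbb E(\Sigma-\mathbb E\Sigma)^2\preceq I$. The third follows from
$$\big|\mathbb E[G^\top A\Sigma B^\top G-\operatorname{tr}(A\Sigma B^\top)]\big|\le2\|A\|_F\|B\|_F.$$

*Every element is realizable.* Given (14), put $s=C\sqrt{\log p}$, $\eta=1/(m!\,s^m)$ and $W=\mathcal T(g_1,\dots,g_m,\cdot,\cdot)$. Let $W'$ be an independent centered Gaussian symmetric matrix with covariance
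$$\mathcal V-\eta^2\sum_\beta T_\beta\otimes T_\beta\succeq0.$$
The flattenings of $\mathcal T$ needed for (4) are at most $2$, and $\mathbb EW'^2\preceq I$. Thus the event $E=\{\|\eta W+W'\|\le s^2\}$ has probability at least $1-p^{-d-2}$.

Apply (5) to
$$Y=s(g_1+\dots+g_m)+\big(s^2I+(\eta W+W')\mathbf 1_E\big)^{1/2}g_0.$$
The cumulant of $Y/c_0$ equals (15) up to Frobenius error $o(1)$. Theorem 1 removes this error by an independent summand. Hence $\mathcal R\subset\Theta(C\sqrt{\log p})$. The same correction absorbs the inverse-polynomial numerical error of the program below.

**Step 2: A computable norm.** Write $\varphi\preceq_k\varphi'$ if $\varphi'-\varphi$ agrees on the unit sphere with a sum of squares of polynomials of degree at most $k$. For a tensor of order $k$, define
$$N_k(\mathcal T)=\inf\{c:\ \pm\langle\mathcal T,v^{\otimes k}\rangle\preceq_kc\}.$$
This seminorm is given by a semidefinite program. It is at most the Frobenius norm, and it dominates the spectral norm on symmetric tensors. The identity
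$$2(cc'\pm\varphi\varphi')=(c+\varphi)(c'\pm\varphi')+(c-\varphi)(c'\mp\varphi')$$
shows that it is submultiplicative under tensor products.

By [15, Theorem 1.6], applied to $X$ times a random sign, $\mathbb E\langle X,v\rangle^{2k}\preceq_kC_k$ on $\mathcal F$. Expanding $(1\pm\langle X,v\rangle^k)^2$ then gives $N_k(\mathcal M_k)\le C$.

Let $\widetilde{\mathcal K}$ minimize $N_d(\,\cdot-\widehat{\mathcal K}_d)$ over $\mathcal R$, and put $\epsilon=\max_{k\le d}N_k(\widehat{\mathcal M}_k-\mathcal M_k)$. Telescoping gives $N_d(\widehat{\mathcal K}_d-\mathcal K_d)\le C(\epsilon+\epsilon^d)$. The set $\mathcal R$ contains the target and is bounded in spectral norm, so
$$\|\widetilde{\mathcal K}-\mathcal K_d\|\le\min\{C,\,2N_d(\widehat{\mathcal K}_d-\mathcal K_d)\}\le C'\epsilon .$$
It remains to prove $\mathbb E\epsilon\le C\delta_n\log p$.

**Step 3: The sampling error.** Replacing $X$ by $X\mathbf 1\{|X|\le C\sqrt p\}$ keeps its law in $\mathcal F$ and changes $\mathbb E\epsilon$ by an exponentially small amount. We may therefore assume $|X|\le C\sqrt p$. Define
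$$A_a=I+\mathbb E\big[X^{\otimes a}(X^{\otimes a})^\top\big],\qquad\xi_i^{(a)}=A_a^{-1/2}X_i^{\otimes a},\qquad w_a=A_a^{1/2}v^{\otimes a}.$$
Then $\langle X_i,v\rangle^a=\langle\xi_i^{(a)},w_a\rangle$. Moreover,
$$|w_a|^2\preceq_aC,\qquad\mathbb E\,\xi_i^{(a)}\xi_i^{(a)\top}\preceq I,\qquad|\xi_i^{(a)}|^2\le Cp^a.$$

If $k=a+a'$ with $a,a'\le d/2$, the matrix Bernstein inequality [18] gives
$$\mathbb EN_k(\widehat{\mathcal M}_k-\mathcal M_k)\le C\,\mathbb E\Big\|\frac1n\sum_i\big(\xi_i^{(a)}\xi_i^{(a')\top}-\mathbb E\,\xi_i^{(a)}\xi_i^{(a')\top}\big)\Big\|\le C'\delta_n\log p.$$

The only remaining case is $k=d=2a+1$. Here we use the Cauchy–Schwarz argument of Ge and Ma [20]. After symmetrization, we must bound $N_d(\sum_i\varepsilon_iX_i^{\otimes d})/n$. The associated polynomial is $\langle v,z\rangle$, where $z=\sum_i\varepsilon_i\langle X_i,v\rangle^{2a}X_i$.

For every $t>0$ we have $\pm2\langle v,z\rangle\preceq_dt+|z|^2/t$. Separate the diagonal and off-diagonal terms of $|z|^2$ and optimize over $t$. This gives
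$$N_d\Big(\sum_i\varepsilon_iX_i^{\otimes d}\Big)^2\le Cp\,\Big\|\sum_i\xi_i^{(2a)}\xi_i^{(2a)\top}\Big\|+C\,\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_j\langle X_i,X_j\rangle\,E_i\otimes E_j\Big\|,$$
where $E_i=\xi_i^{(a)}\xi_i^{(a)\top}$.

By the matrix Chernoff inequality, the first term has mean at most $Cp(n+p^{2a}\log p)\le C'np^{d/2}\log p$.

For the second term, decouple the signs. Apply the matrix Rademacher-series bound to the sum over $j$, uniformly in $i$, and then to the sum over $i$. The mean is at most
$$C\log p\cdot\mathbb E\Big[\max_{i\ne j}|\langle X_i,X_j\rangle|\cdot\Big\|\sum_iE_i^2\Big\|\Big].$$
Both factors are always polynomially bounded. Outside an event of probability $p^{-K}$, for any fixed $K$, they are at most $C_K\sqrt{p\log p}$ and $C_Knp^a$. The second term therefore has mean at most $Cnp^{d/2}(\log p)^{3/2}$.

Taking square roots and dividing by $n$ proves $\mathbb E\epsilon\le C\delta_n\log p$. ∎

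### A.6 Proof of Theorem 6

Apply Theorem 3 to $\widehat{\mathcal K}=\mathcal M_d(\widehat P)-\mathcal M_d(Q)$. Along a subsequence,
$$\mathbb E_{\widehat P}\langle\mathcal S,Y^{\otimes d}\rangle=(1+o_P(1))p^d.$$
Let $R=|Y|/\sqrt p$ and $\zeta=\max_i|\cos\angle(Y,X_i)|$, with $\zeta=0$ if $Y=0$. Since $\sqrt{np}=o(p^{d/2})$, Lemma 1(b) gives
$$1-o_P(1)\le o(1)\,\mathbb E_{\widehat P}R^d+(1+o(1))\,\mathbb E_{\widehat P}\big[R^d\zeta^{d-2}\big].$$
By calibration, $\mathbb E_{\widehat P}R^d=1+o_P(1)$. Therefore
$$\mathbb E_{\widehat P}\big[R^d(1-\zeta^{d-2})\big]=o_P(1).\tag{16}$$

Calibration also gives $\mathbb E_{\widehat P}\big[R^d-1-\frac d2(R^2-1)\big]=o_P(1)$. The integrand is nonnegative and is bounded away from zero outside every neighborhood of $R=1$. Hence $R\to1$ in probability, and (16) then forces $\zeta\to1$ in probability.

Finally, $|X_i|/\sqrt p\to1$ uniformly in $i$. Together, these three limits give $\min_{i,s}|Y-sX_i|=o_P(\sqrt p)$. ∎
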